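# A Short Proof of the Polak–Royset Equivalence for Generalized Semi-Infinite Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Royset used an augmented Lagrangian to replace a generalized semi-infinite min-max problem, with continuous data and a compact index set, by an ordinary one. When the inner problem is feasible and stable of degree 2 at every point, global minimizers of the two problems correspond. So do local minimizers, provided that only the original variable is localized. For smooth data, stationary points of the new problem satisfy the Rückmann–Shapiro condition under a constraint qualification, and a converse holds under uniqueness and second-order assumptions. We give a short, self-contained proof of these results. Its main step is that the derivative with respect to the penalty parameter is a negative multiple of a squared residual. One scalar equation then yields feasibility, nonnegativity of the multipliers and complementarity, with no case analysis.

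## 1 Introduction

This paper concerns the problem

$$\mathbf P\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Z(x)}\phi(x,y), \tag{1.1}$$

in which

$$Y\triangleq\{y\in\mathbb R^m\mid g(y)\le0\},\qquad Z(x)\triangleq\{y\in Y\mid f(x,y)\le0\}. \tag{1.2}$$

The functions $\phi$, $f$ and $g$ take values in $\mathbb R$, $\mathbb R^{r_1}$ and $\mathbb R^{r_2}$. Superscripts index components, and inequalities, maxima and positive parts of vectors are taken componentwise. We call the maximization in (1.1) the *inner problem* and denote its solution set by $\hat Y(x)$.

A first-order optimality condition for such problems was obtained by Rückmann and Shapiro [13]. In [12], the coupling constraints $f(x,y)\le0$ are removed by a nonsmooth exact penalty. For inner problems with suitable concavity, ordinary duality can be used instead [3, 6].

Polak and Royset [9] assume no concavity. They apply the augmented Lagrangian of Rockafellar [10] to the inner problem and make both the multiplier and the penalty parameter decision variables. Their main result is the equivalence of the resulting problem with $\mathbf P$, expressed by their Theorem 3.1 for minimizers and their Theorems 3.4, 3.6 and 3.7 for stationary points. The proof imports two exactness theorems from [10]. Its longest part, the proof of Theorem 3.6, takes twenty-two numbered formulas, five sign cases and five auxiliary index sets. Other augmented Lagrangians are applied to $\mathbf P$ in [14]. We have not had access to that text, and our comparisons are with [9].

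In this paper we prove all four theorems from one representation of the augmented Lagrangian, as a maximum over constraint perturbations. If $w$ is the maximizing perturbation, the derivative with respect to the penalty parameter is a negative multiple of $\|w\|^2$. Stationarity therefore forces $w=0$. This observation replaces the case analysis, the index sets and the use of the multiplier equation in [9]. It also gives an exact description of the stationary points (Theorem 3.5). We prove both exactness theorems as well. Beyond calculus and the separation of convex sets, we quote only the Karush–Kuhn–Tucker theorem.

The ingredients are classical. The representation and the exactness theorems are due to Rockafellar [10]. Our proof of Theorem 2.4 is the usual argument (see also [11, Chapter 11] and [4, Propositions 3 and 4]), shortened by compactness. The proof of Theorem 2.6 uses the normalized sequences familiar from second-order sufficiency theory [5]. The multiplier derivative is standard [2], and the penalty derivative is a form of the Hamilton–Jacobi equation for Moreau envelopes (see, e.g., [7]). A related argument, in which increasing the penalty forces a perturbation to vanish, appears in [4, Corollary 1]. What we add is the use of these facts to shorten and sharpen the stationarity analysis of [9].

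Section 2 contains the representation and the exactness theorems. Section 3 proves the equivalence, with the four theorems numbered as in [9]. Section 4 gives two examples that mark its limits.

## 2 Augmented Lagrangian and Exactness

For $\bar x=(x,\eta,\pi)\in\mathbb R^n\times\mathbb R^{r_1}\times\mathbb R$, write $c\triangleq e^\pi$. The functions introduced in [9] are

$$\bar\phi(\bar x,y)\triangleq\phi(x,y)-\frac{\|(cf(x,y)+\eta)_+\|^2-\|\eta\|^2}{2c},\qquad \bar\psi(\bar x)\triangleq\max_{y\in Y}\bar\phi(\bar x,y). \tag{2.1}$$

**Assumption 2.1.** The functions $\phi$, $f$ and $g$ are continuous, $Y$ is compact, and every $Z(x)$ is nonempty. □

With the convention $\max\emptyset=-\infty$, put

$$v(x,u)\triangleq\max\{\phi(x,y)\mid y\in Y,\ f(x,y)\le u\}, \tag{2.2a}$$

$$q(u)\triangleq\eta^Tu+\frac c2\|u\|^2,\qquad w=w(\bar x,y)\triangleq\max\{f(x,y),-\eta/c\}. \tag{2.2b}$$

Directly from the definition of $w$,

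$$w=0\iff f(x,y)\le0,\quad\eta\ge0,\quad\eta^Tf(x,y)=0. \tag{2.2c}$$

**Lemma 2.2.** *Under Assumption 2.1,*

$$\bar\phi(\bar x,y)=\max_{u\ge f(x,y)}\{\phi(x,y)-q(u)\}, \tag{2.3a}$$

*and $u=w$ is the only maximizer. Moreover,*

$$\bar\psi(\bar x)=\sup_{u\in\mathbb R^{r_1}}\{v(x,u)-q(u)\}\ge\psi(x). \tag{2.3b}$$

**Proof.** We have $q(u)=(\|cu+\eta\|^2-\|\eta\|^2)/(2c)$. Among the vectors $cu+\eta\ge cf(x,y)+\eta$, the unique shortest one is $(cf(x,y)+\eta)_+=cw+\eta$. This proves the first assertion. Maximizing over $y\in Y$ and exchanging the two maximizations gives the equality in (2.3b). The choice $u=0$ gives the inequality. □

We call $\bar x$ *exact* if $\bar\psi(\bar x)=\psi(x)$. By (2.3b), this means that

$$v(x,u)\le\psi(x)+q(u)\qquad\text{for all }u\in\mathbb R^{r_1}. \tag{2.4}$$

**Definition 2.3.** The inner problem is *stable of degree 2* at $x$ if, on a neighborhood of $u=0$, there is a $C^2$ function $\Gamma\ge v(x,\cdot)$ with $\Gamma(0)=v(x,0)$. □

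**Theorem 2.4.** *Under Assumption 2.1, the inner problem is stable of degree 2 at $x$ if and only if some $(x,\eta,\pi)$ is exact.*

**Proof.** If (2.4) holds, take $\Gamma=\psi(x)+q$. Conversely, given $\Gamma$, let $\eta=\nabla\Gamma(0)$ and consider

$$\frac{v(x,u)-\psi(x)-\eta^Tu}{\|u\|^2},\qquad u\ne0. \tag{2.5}$$

By Taylor's theorem for $\Gamma$, this quotient is bounded above in a small punctured ball about $0$. It is bounded above outside that ball because $v(x,u)\le\max_{y\in Y}\phi(x,y)$. Choosing $c/2$ larger than both bounds gives (2.4). □

The rest of this section is needed only for Theorem 3.7.

**Definition 2.5.** A point $\hat y\in Z(x)$ satisfies the *second-order sufficient condition* with multipliers $\eta\ge0$, $\lambda\ge0$ if $\phi(x,\cdot)$, $f(x,\cdot)$ and $g$ are $C^2$ near $\hat y$ and the function $L(y)\triangleq\phi(x,y)-\eta^Tf(x,y)-\lambda^Tg(y)$ has the following properties:

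(i) $\nabla L(\hat y)=0$ and $L(\hat y)=\phi(x,\hat y)$.

(ii) $h^TL_{yy}(\hat y)h<0$ for every critical direction $h\ne0$. Here $h$ is *critical* if each constraint $f^k(x,\cdot)$ or $g^k$ that is active at $\hat y$ has a nonpositive derivative along $h$, and a zero derivative when its multiplier is positive. □

Definitions 2.5 and 2.6 of [9] are printed in the minimization convention, with a positive Hessian and the word "minimizer", and they leave the signs of the multipliers implicit. We read them as conditions for the inner maximization. The strong uniqueness assumed there implies $\hat Y(x)=\{\hat y\}$, which is all that we use.

**Theorem 2.6.** *Let Assumption 2.1 hold, let $\hat Y(x)=\{\hat y\}$, and let $\hat y$ satisfy the second-order sufficient condition with multipliers $\eta,\lambda$. Then $(x,\eta,\pi)$ is exact for all large $\pi$.*

**Proof.** We suppress $x$. If the claim fails, (2.4) provides $c_j\to\infty$, $y_j\in Y$ and $u_j\ge f(y_j)$ with

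$$\phi(y_j)-\phi(\hat y)>\eta^Tu_j+\frac{c_j}2\|u_j\|^2. \tag{2.6a}$$

The left side is bounded, so $u_j\to0$. Every cluster point of $\{y_j\}$ is therefore feasible and has value at least $\phi(\hat y)$. Thus $y_j\to\hat y$. Rewrite (2.6a) as

$$L(y_j)-L(\hat y)>\sum_k\eta^k\big(u_j^k-f^k(y_j)\big)+\sum_k\lambda^k\big(-g^k(y_j)\big)+\frac{c_j}2\|u_j\|^2. \tag{2.6b}$$

Every summand on the right is nonnegative. Hence $t_j\triangleq\|y_j-\hat y\|>0$, and along a subsequence $(y_j-\hat y)/t_j$ tends to a unit vector $h$. The left side of (2.6b) equals $t_j^2\big(\tfrac12h^TL_{yy}(\hat y)h+o(1)\big)$. It follows that $h^TL_{yy}(\hat y)h\ge0$ and that every summand is $O(t_j^2)$. In particular, $\|u_j\|=o(t_j)$.

Consequently, each constraint value at $y_j$ is bounded above by $o(t_j)$, and it is $o(t_j)$ in absolute value when its multiplier is positive. Dividing the values of the active constraints by $t_j$ and passing to the limit shows that $h$ is critical. This contradicts Definition 2.5(ii). □

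## 3 Equivalence and Optimality Conditions

The ordinary semi-infinite min-max problem associated with $\mathbf P$ is

$$\bar{\mathbf P}\qquad\min_{\bar x\in\mathbb R^{n+r_1+1}}\bar\psi(\bar x). \tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and let the inner problem be stable of degree 2 at every point. Let $\mathbb B$ be an open ball centered at $\hat x$.*

(a) *The optimal values of $\mathbf P$ and $\bar{\mathbf P}$ agree. The global minimizers of $\mathbf P$ are the $x$-components of those of $\bar{\mathbf P}$.*

(b) *If $\hat x$ minimizes $\psi$ on $\mathbb B$, then some $(\hat x,\hat\eta,\hat\pi)$ minimizes $\bar\psi$ on $\mathbb B\times\mathbb R^{r_1+1}$.*

(c) *If $(\hat x,\hat\eta,\hat\pi)$ minimizes $\bar\psi$ on $\mathbb B\times\mathbb R^{r_1+1}$, then $\hat x$ minimizes $\psi$ on $\mathbb B$.*

**Proof.** By (2.3b) and Theorem 2.4, $\psi(x)=\min_{\eta,\pi}\bar\psi(x,\eta,\pi)$, with the minimum attained. So, for any $X\subset\mathbb R^n$, the infimum of $\psi$ on $X$ equals that of $\bar\psi$ on $X\times\mathbb R^{r_1+1}$. A point $\bar x$ attains the latter if and only if it is exact and $x$ attains the former. Take $X=\mathbb R^n$ and $X=\mathbb B$. □

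We turn to stationary points.

**Assumption 3.2.** The functions $\phi$, $f$ and $g$ are of class $C^1$. □

**Lemma 3.3.** *Under Assumptions 2.1 and 3.2, $\bar\phi$ is $C^1$, and*

$$\nabla_x\bar\phi=\nabla_x\phi-f_x^T(\eta+cw),\qquad\nabla_y\bar\phi=\nabla_y\phi-f_y^T(\eta+cw), \tag{3.2a}$$

$$\nabla_\eta\bar\phi=-w,\qquad\nabla_\pi\bar\phi=-\frac c2\|w\|^2. \tag{3.2b}$$

**Proof.** The function $a\mapsto\|a_+\|^2$ is $C^1$ with gradient $2a_+$, so the chain rule gives smoothness and (3.2a). Now fix $x$, $y$ and $w=w(\bar x,y)$. By (2.3a),

$$\bar\phi((x,\eta',\pi'),y)\ge\phi(x,y)-w^T\eta'-\tfrac12e^{\pi'}\|w\|^2$$

for all $(\eta',\pi')$, with equality at $(\eta,\pi)$. The two sides therefore have the same gradient there, which is (3.2b). □

As in [9], we call $\bar x$ *stationary* if

$$0\in\bar G\bar\psi(\bar x)\triangleq\operatorname*{conv}_{y\in Y}\left\{\begin{pmatrix}\bar\psi(\bar x)-\bar\phi(\bar x,y)\\ \nabla_{\bar x}\bar\phi(\bar x,y)\end{pmatrix}\right\}. \tag{3.3a}$$

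The first coordinate is nonnegative and vanishes precisely on $\bar Y(\bar x)\triangleq\arg\max_{y\in Y}\bar\phi(\bar x,y)$. Hence (3.3a) is equivalent to

$$0\in\operatorname*{conv}_{y\in\bar Y(\bar x)}\{\nabla_{\bar x}\bar\phi(\bar x,y)\}. \tag{3.3b}$$

The first assertion below is standard [8, Theorem 3.1.5], and we include the usual proof. The second is stated in [9] with stability assumed on a whole neighborhood.

**Theorem 3.4.** *Under Assumptions 2.1 and 3.2, every local minimizer of $\bar{\mathbf P}$ is stationary. If $x$ is a local minimizer of $\mathbf P$ at which the inner problem is stable of degree 2, then some $(x,\eta,\pi)$ is stationary.*

**Proof.** Suppose that (3.3b) fails at a local minimizer $\bar x$. The set in (3.3b) is compact and convex, so some $h$ satisfies $h^T\nabla_{\bar x}\bar\phi(\bar x,y)<0$ for all $y\in\bar Y(\bar x)$. Choose $t_j\downarrow0$ and $y_j\in\bar Y(\bar x+t_jh)$ converging to a point $y$. By continuity, $y\in\bar Y(\bar x)$. For large $j$, the mean value theorem gives the contradiction

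$$0\le\frac{\bar\psi(\bar x+t_jh)-\bar\psi(\bar x)}{t_j}\le\frac{\bar\phi(\bar x+t_jh,y_j)-\bar\phi(\bar x,y_j)}{t_j}\longrightarrow h^T\nabla_{\bar x}\bar\phi(\bar x,y)<0.$$

For the second assertion, take an exact $\bar x=(x,\eta,\pi)$ from Theorem 2.4. It is a local minimizer of $\bar{\mathbf P}$, because $\bar\psi(x',\eta',\pi')\ge\psi(x')\ge\psi(x)=\bar\psi(\bar x)$ for $x'$ near $x$. □

The next result is the central step. It needs neither stability nor a constraint qualification.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.2 hold, and let $\bar x=(x,\eta,\pi)$.*

(a) *If $\bar x$ is exact and $y\in\hat Y(x)$, then $y\in\bar Y(\bar x)$ and $w(\bar x,y)=0$.*

(b) *The point $\bar x$ is stationary if and only if it is exact and*

$$0\in\operatorname*{conv}_{y\in\hat Y(x)}\{\nabla_x\phi(x,y)-f_x(x,y)^T\eta\}. \tag{3.4}$$

**Proof.** (a) The choice $u=0$ is admissible in (2.3a), and its value is $\phi(x,y)=\bar\psi(\bar x)\ge\bar\phi(\bar x,y)$. So equality holds, and $0$ is the unique maximizer $w$.

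(b) Let $\bar x$ be stationary. Write $0=\sum_i\mu^i\nabla_{\bar x}\bar\phi(\bar x,y_i)$ as a finite convex combination with $\mu^i>0$ and $y_i\in\bar Y(\bar x)$. By (3.2b), the $\pi$-component says that

$$\sum_i\mu^i\|w(\bar x,y_i)\|^2=0. \tag{3.5}$$

Thus every $w(\bar x,y_i)$ is zero. Then $y_i\in Z(x)$, and Lemma 2.2 gives

$$\psi(x)\ge\phi(x,y_i)=\bar\phi(\bar x,y_i)=\bar\psi(\bar x)\ge\psi(x).$$

So $\bar x$ is exact and $y_i\in\hat Y(x)$. By (3.2a), the $x$-component of the convex combination yields (3.4).

Conversely, if $\bar x$ is exact, then (a) and Lemma 3.3 show that $\hat Y(x)\subset\bar Y(\bar x)$ and that $\nabla_{\bar x}\bar\phi=(\nabla_x\phi-f_x^T\eta,0,0)$ on $\hat Y(x)$. Hence (3.4) implies (3.3b). □

The Rückmann–Shapiro condition, in the form used in [9], is

$$0\in\operatorname*{conv}_{y\in\hat Y(x)}\ \operatorname*{conv}_{\alpha\in A(x,y)}\{\nabla_x\phi(x,y)-f_x(x,y)^T\alpha\}, \tag{3.6a}$$

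where $A(x,y)$ consists of the vectors $\alpha\ge0$ for which some $\beta\ge0$ satisfies

$$\nabla_y\phi(x,y)-f_y(x,y)^T\alpha-g_y(y)^T\beta=0,\qquad\alpha^Tf(x,y)+\beta^Tg(y)=0. \tag{3.6b}$$

We call $g$ *regular* at $y\in Y$ if some $h$ satisfies $\nabla g^k(y)^Th<0$ for all $k$ with $g^k(y)=0$. This follows from the Mangasarian–Fromovitz condition on $(f,g)$ assumed in [9]. The Karush–Kuhn–Tucker theorem [1, Chapter 5] states that if such a $y$ maximizes a $C^1$ function $F$ on $Y$, then $\nabla F(y)=g_y(y)^T\beta$ and $\beta^Tg(y)=0$ for some $\beta\ge0$.

**Theorem 3.6.** *Let Assumptions 2.1 and 3.2 hold, let $\bar x=(x,\eta,\pi)$ be stationary, and let $g$ be regular at each point of $\hat Y(x)$. Then $\eta\in A(x,y)$ for every $y\in\hat Y(x)$, and (3.6a) holds.*

**Proof.** By Theorem 3.5, each $y\in\hat Y(x)$ maximizes $\bar\phi(\bar x,\cdot)$ on $Y$ and has $w=0$. The Karush–Kuhn–Tucker theorem, together with (3.2a) and (2.2c), gives $\eta\in A(x,y)$. Now (3.4) implies (3.6a). □

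**Theorem 3.7.** *Let Assumptions 2.1 and 3.2 hold, and let $x$ satisfy (3.6a). Suppose that $\hat Y(x)=\{\hat y\}$, that $\hat y$ satisfies the second-order sufficient condition with multipliers $\eta,\lambda$, and that the $y$-gradients of the constraints active at $\hat y$ are linearly independent. Then $(x,\eta,\pi)$ is stationary for all large $\pi$.*

**Proof.** Linear independence gives $A(x,\hat y)=\{\eta\}$, so (3.6a) is (3.4). Theorem 2.6 gives exactness for large $\pi$, and Theorem 3.5(b) applies. □

## 4 Examples

The equivalence is summarized in [9] by saying that the two problems share their local solutions and stationary points. The following examples show that this must be understood with the restrictions of Section 3, which are also present in the theorems of [9].

### 4.1 Example 1

Let $x\in\mathbb R$, $y=(s,t)\in Y=[0,1]\times[-1,1]$, $\phi=s+xt$ and $f=xs$. Then $\psi(x)=1+|x|$ for $x\le0$ and $\psi(x)=x$ for $x>0$, so $0$ is not a local minimizer of $\mathbf P$. Stability of degree 2 holds everywhere: take $\Gamma(u)=1+|x|$ for $x\le0$, and $\Gamma(u)=x+u/x$ for $x>0$.

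Choosing $s=1$, $t=\operatorname{sign}x$ and $u=x$ in (2.3a) shows that, for $\bar x$ near the origin,

$$\bar\psi(\bar x)\ge1+|x|-\eta x-\frac c2x^2\ge1=\bar\psi(0,0,0). \tag{4.1}$$

Thus the origin is a local minimizer of $\bar{\mathbf P}$ in the ordinary sense. The set $\mathbb B\times\mathbb R^{r_1+1}$ in Theorem 3.1(c) therefore cannot be replaced by an arbitrary neighborhood.

### 4.2 Example 2

Let $x,y\in\mathbb R$, $\phi=x^2+y^2$, $f=(y-1,-y-1)$ and $g=(y-2,-y-2)$. Then $\hat Y(x)=\{-1,1\}$. Linear independence and the second-order sufficient condition hold at both points, and the global minimizer $x=0$ satisfies (3.6a). However,

$$A(x,1)=\{(2,0)\},\qquad A(x,-1)=\{(0,2)\}. \tag{4.2}$$

These sets are disjoint, so by Theorem 3.6 the problem $\bar{\mathbf P}$ has no stationary point. Uniqueness therefore cannot be dropped from Theorem 3.7, nor stability from Theorem 3.4.

## 5 Conclusions

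We have derived the equivalence theorems of Polak and Royset, together with the exactness results on which they rest, from the representation (2.3a). The simplification lies in the treatment of stationary points, where the single equation (3.5) replaces the original case analysis. No hypothesis is added, and two are relaxed: Theorem 3.4 needs stability at one point only, and Theorem 3.6 needs a constraint qualification on $g$ only.

## References

[1] M. S. Bazaraa, H. D. Sherali and C. M. Shetty, *Nonlinear Programming: Theory and Algorithms*, Second Edition, Wiley, New York, 1993.

[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[3] M. Diehl, B. Houska, O. Stein and P. Steuermann, "A lifting method for generalized semi-infinite programs based on lower level Wolfe duality," *Computational Optimization and Applications*, DOI 10.1007/s10589-012-9489-4.

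[4] M. V. Dolgopolik, "Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle," arXiv:1802.03046, 2018.

[5] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[6] X. Hu, K.-C. Toh, S. Wang and N. Xiao, "A minimization approach for minimax optimization with coupled constraints," arXiv:2408.17213, 2024.

[7] S. Osher, H. Heaton and S. Wu Fung, "A Hamilton–Jacobi-based proximal operator," arXiv:2211.12997, 2022.

[8] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

[9] E. Polak and J. O. Royset, "On the use of augmented Lagrangians in the solution of generalized semi-infinite min-max problems," *Computational Optimization and Applications*, Vol. 31, pp. 173–192, 2005.

[10] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control*, Vol. 12, pp. 268–285, 1974.

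[11] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[12] J. O. Royset, E. Polak and A. Der Kiureghian, "Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems," *SIAM J. Optimization*, Vol. 14, pp. 1–34, 2003.

[13] J.-J. Rückmann and A. Shapiro, "First-order optimality conditions in generalized semi-infinite programming," *J. Optimization Theory and Applications*, Vol. 101, pp. 677–691, 1999.

[14] C. Wang, J. Zhou and X. Xu, "Saddle points theory of two classes of augmented Lagrangians and its applications to generalized semi-infinite programming," *Applied Mathematics and Optimization*, Vol. 59, pp. 413–434, 2009.
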